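# Minimax estimation of average treatment effects in Cox competing risks models when independent omitted covariates drive treatment and censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the difference in $\tau$-year absolute risk between two treatments when the same covariates are missing from all regression models: the Cox models for the event, the competing event and censoring, and the logistic model for treatment. There is then both unmeasured confounding and dependent censoring. We assume that the omitted covariates are independent of the measured ones, and that the measured ones are continuous and act through four linear predictors with linearly independent coefficient vectors. The omitted covariates may alter the baseline hazards in any way that keeps the mean cumulative hazards positive and finite. We prove that the risk difference is identified, without a designated instrument or a model for the omitted covariates. Under boundedness and non-degeneracy conditions we also determine the minimax rates. If treatment has constant conditional hazard ratios, the rate is $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$. If treatment may interact freely with time and with the omitted covariates, the rate is $n^{-\kappa/2+o(1)}$, where $\kappa\in(0,1)$ is an explicit ratio of elliptic integrals.

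## 1 Introduction

Registry studies often compare treatments by their absolute risks in the presence of right-censoring and competing risks. Ozenne, Scheike, Stærk and Gerds (2019) constructed a doubly robust estimator of this contrast from cause-specific Cox models, a Cox model for censoring and a logistic model for treatment. It is consistent if the outcome models are correct, or if the treatment and censoring models are correct. Like its machine learning successors (Westling et al., 2021), it requires that the measured covariates remove all confounding and all dependence between event and censoring times.

In their simulations, Ozenne et al. generate independent covariates and create misspecification by dropping terms from one model at a time. A covariate that a registry does not record, however, is missing from every model at once. All working models are then in general wrong, and the identifying assumptions fail. We ask what can still be learned in this situation.

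We keep the linear predictors of the four models. The omitted covariates are independent of the measured ones, and they make the logistic intercept and the baseline hazards random, with an unspecified joint law. We assume that the four coefficient vectors are linearly independent and that the support of the measured covariates has an interior point. We prove three results.

1. The average treatment effect (ATE) is identified, provided the mean cumulative baseline hazards are positive and finite (Theorem 1).
2. Under the uniform bounds (B1)–(B3) below, and with constant conditional hazard ratios for treatment, the minimax rate is $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$. Confounding and dependent censoring together cost less than any power of $n$, but more than any power of $\log n$ (Theorem 2).
3. Under the same bounds, and with no further restriction on the effect of treatment, the minimax rate is $n^{-\kappa/2+o(1)}$. The exponent depends only on the ranges of the measured and unmeasured parts of the log odds of treatment (Theorem 3).

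Linear independence implies that some direction in covariate space moves treatment and leaves the hazards unchanged. This direction is unknown and has to be learned from confounded, dependently censored data. Most of our work goes into showing that this does not change the exponent of the rate.

Dependent censoring is not identified without structure (Tsiatis, 1975). Elbers and Ridder (1982), Heckman and Honoré (1989) and Abbring and van den Berg (2003a) showed that covariates restore identification in duration models with time-constant frailties. We borrow two of their ideas: coefficients can be read off where little selection has yet occurred, and Laplace transforms can be continued analytically. Liu (2020) allows time-varying heterogeneity of Lévy type. These papers have exogenous covariates. Abbring and van den Berg (2003b) allow an endogenous treatment, but use variation in its timing, which is absent here. Identification by extrapolating the propensity goes back to Chamberlain (1986), and identification through nonlinearity without exclusion restrictions is studied by Escanciano, Jacho-Chávez and Lewbel (2016).

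For estimation, Horowitz (1999) treats a single risk with a time-constant frailty, and Escanciano (2020) shows that many functionals of unobserved heterogeneity cannot be estimated regularly. Tedesco (2026) handles dependent censoring with an Archimedean copula and an excluded covariate. Crommen, Beyhum and Van Keilegom (2022) handle confounding and dependent censoring together, using a known instrument and bivariate normal errors. We know of no earlier minimax theory for absolute risks with both problems present, no known instrument and unspecified heterogeneity. Exponents obtained from complex analysis are familiar in numerical extrapolation (Demanet and Townsend, 2019; Trefethen, 2020) and in mixture models (Polyanskiy and Wu, 2019).

Section 2 defines the model. Section 3 treats identification and defines the estimator, Section 4 gives the rates, and Section 5 discusses the assumptions. Complete proofs are in the Appendix.

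## 2 Competing risk setting

### 2.1 Notation and parameter of interest

The data are $n$ independent copies of $(\tilde T,\tilde\Delta,A,W)$. Here $A\in\{0,1\}$ is a baseline treatment, $W\in\mathbb R^d$ holds the measured covariates, and $\tilde T$ is the follow-up time. The status $\tilde\Delta$ is $1$ for the event of interest, $2$ for the competing event and $0$ for censoring. Let $Y^a(\tau)$ indicate that the event of interest would occur by time $\tau$ under treatment $a$ and without censoring. The target is
$$\Psi(\tau)=\mathrm E[Y^1(\tau)-Y^0(\tau)].$$

The omitted covariates form a random element $U$ of an arbitrary measurable space. For example, $U$ may contain the path of an unrecorded health process. We assume consistency, exchangeability of treatment given $(W,U)$, and independent censoring given $(A,W,U)$. The last two conditions need not hold once $U$ is dropped.

### 2.2 Modeling

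Let $p_1(z)=e^z/(1+e^z)$ and $p_0=1-p_1$. The model has three parts.

- **(M1)** $U$ is independent of $W$.
- **(M2)** $\mathrm P(A=a\mid W,U)=p_a(\gamma^\top W+V)$, where $V$ is a real function of $U$ that includes the intercept.
- **(M3)** Given $(A,W,U)$, the cumulative hazard of cause $j\in\{0,1,2\}$ is $\exp(\beta_j^\top W)\,\Lambda_j(t\mid A,U)$. Each $\Lambda_j(\cdot\mid a,u)$ is continuous, nondecreasing and zero at $0$.

A *specification* consists of $\gamma$, the $\beta_j$, the law of $U$ and the functions $V$ and $\Lambda_j$. All of these are unknown. The effect of $U$ on the hazards need not be proportional, and no smoothness in time is assumed beyond continuity.

Let $B$ be the matrix with rows $\beta_0^\top,\beta_1^\top,\beta_2^\top$. Products and exponentials of vectors are taken componentwise, and $y\cdot\Lambda=\sum_k y_k\Lambda_k$. For $y=(y_0,y_1,y_2)$ define
$$K_j(y\mid a,U)=y_j\int_0^\tau e^{-y\cdot\Lambda(t\mid a,U)}\,\Lambda_j(dt\mid a,U),\qquad 
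\Phi_{ja}(y,z)=\mathrm E[p_a(z+V)K_j(y\mid a,U)],$$
$$g(z)=\mathrm E\,p_1(z+V),\qquad g_{ja}(z)=\mathrm E[p_a(z+V)\Lambda_j(\tau\mid a,U)].$$
The data identify the seven regression functions
$$\mathrm P(A=1\mid W=w)=g(\gamma^\top w),\qquad 
\mathrm P(A=a,\tilde T\le\tau,\tilde\Delta=j\mid W=w)=\Phi_{ja}(e^{Bw},\gamma^\top w).\tag{1}$$
We collect them in a vector $m(w)$. The target is
$$\Psi(\tau)=\mathrm E[F(1,W)-F(0,W)],\qquad F(a,w)=Q_a(e^{Bw}),\qquad Q_a(y)=\mathrm E\,K_1((0,y_1,y_2)\mid a,U).\tag{2}$$

For rates we need uniform bounds. Fix $\ell>0$, $M>0$ and $D\ge\max(3,\ell,1/\ell)$, and let $d\ge4$. The class $\mathcal P$ consists of all laws that satisfy (M1)–(M3) and the following conditions.

- **(B1)** $|W|\le D$, and the law of $W$ is at least $1/D$ times the uniform law on the unit ball.
- **(B2)** $|\gamma|\ge\ell$, and the $4\times d$ matrix with rows $\gamma^\top,\beta_0^\top,\beta_1^\top,\beta_2^\top$ has its four singular values in $[1/D,D]$.
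- **(B3)** $|V|\le M$, $\Lambda_j(\tau\mid a,U)\le D$ and $\mathrm E\Lambda_j(\tau\mid a,U)\ge1/D$ for all $j,a$.

The bound on $V$ is of the kind used in Rosenbaum's (2002) sensitivity analysis. The subclass $\mathcal P_0\subset\mathcal P$ has constant conditional hazard ratios for treatment:
$$\Lambda_j(t\mid1,U)=e^{\theta_j}\Lambda_j(t\mid0,U),\qquad t\le\tau,\quad j=0,1,2,\tag{3}$$
with $\theta=(\theta_0,\theta_1,\theta_2)$ unknown. By (B3), $e^{|\theta_j|}\le D^2$.

## 3 Estimation of the average treatment effect

### 3.1 Identification

**Theorem 1.** *Consider the specifications that satisfy (M1)–(M3), have linearly independent $\gamma,\beta_0,\beta_1,\beta_2$, and have $0<\mathrm E\Lambda_j(\tau\mid a,U)<\infty$ for all $j,a$. If the support of $W$ has an interior point, then within this model the law of the observed data determines $B$, $F$ and $\Psi(\tau)$.*

Proof: The functions in (1) are analytic in $w$. Their behaviour where all three hazards are small determines $B$. One can then switch off censoring by letting $y_0\to0$, and switch off selection by letting $z\to\pm\infty$. See Appendix A.

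**Remark 1.** Theorem 1 needs no bound on $V$ and allows unbounded frailties. It also covers omitted covariates of the form $HW+U$ that enter the linear predictors with constant coefficients, as happens with jointly normal covariates. The matrix $H$ is absorbed into $\gamma$ and $B$, and the rank condition refers to the resulting coefficients.

### 3.2 A least squares G-formula

Let $\mathcal Q$ be $\mathcal P$ or $\mathcal P_0$. Choose finitely many specifications from $\mathcal Q$ whose functions $m$ form a $1/n$-net of minimal size for the class, in the supremum norm on $\{|w|\le D\}$. Let $X_i$ be the vector of the seven indicators in (1) for subject $i$. Select the specification in the net that minimizes $\sum_i|X_i-m(W_i)|^2$, and mark its components with a hat. The estimator is
$$\widehat\Psi_{\mathcal Q}(\tau)=\frac1n\sum_{i=1}^n\{\hat F(1,W_i)-\hat F(0,W_i)\}.\tag{4}$$
It uses the follow-up only through the status at time $\tau$. Our lower bounds apply to all estimators based on the complete observed data.

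## 4 Asymptotic properties

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d,D,\ell,M$ and on the auxiliary constants $\eta,\ell'$ where these appear. The minimax risk is
$$\mathcal R_n(\mathcal Q)=\inf_{\widehat\Psi}\ \sup_{\mathcal Q}\ \mathrm E|\widehat\Psi-\Psi(\tau)|.$$
Define
$$\kappa=\kappa(\ell,M)=\frac{I(1)}{I(\tanh(\ell/2))},\qquad 
I(u)=\int_u^{\coth(M/2)}\frac{d\xi}{\sqrt{\{\xi^2-\tanh^2(\ell/2)\}\{\coth^2(M/2)-\xi^2\}}}.\tag{5}$$
This number lies in $(0,1)$ and is continuous in $\ell$.

### 4.1 Stability

The upper bounds follow from a quantitative form of Theorem 1. An asterisk marks a second specification, and $\|F-F^*\|$ is the supremum of $|F-F^*|$ over $a\in\{0,1\}$ and $|w|\le D$.

**Proposition 1.** *Let two specifications from $\mathcal P$ have $\|m-m^*\|_{L^2}\le\varepsilon$ on the unit ball, with $\varepsilon$ sufficiently small. Put $L=\log(1/\varepsilon)$.*

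*(a) If both satisfy (3), then $|B-B^*|+|\theta-\theta^*|+\|F-F^*\|\le\varepsilon\exp(CL/\log L)$.*

*(b) In general, $|B-B^*|+\|F-F^*\|\le C\varepsilon^{\kappa-\eta}$ for every $\eta>0$.*

Proof: Along directions that fix $\gamma^\top w$, the functions in (1) are entire and have complex periods. Comparing periods determines $B$ up to multiples of $\gamma$, almost without loss (Appendix B). Under (3), an identity that links the two arms removes the remaining ambiguity. Without (3), a wrong multiple of $\gamma$ creates logarithmic branch points, which a contour integral detects (Appendix C).

### 4.2 Constant hazard ratios

**Theorem 2.** *For the class $\mathcal P_0$ defined by (M1)–(M3), (B1)–(B3) and (3), and for all sufficiently large $n$,*
$$\frac1{\sqrt n}\exp\Big(\frac{c\log n}{\log\log n}\Big)\le\mathcal R_n(\mathcal P_0)\le\sup_{\mathcal P_0}\mathrm E|\widehat\Psi_{\mathcal P_0}(\tau)-\Psi(\tau)|\le\frac1{\sqrt n}\exp\Big(\frac{C\log n}{\log\log n}\Big).$$
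*The upper bound also holds for $\hat B$ and $\hat\theta$. The lower bound holds even if $V=0$ and $\gamma,B,\theta$ are known.*

Proof: The upper bound combines Proposition 1(a) with a least squares inequality (Appendix D). The lower bound matches moments of two joint laws of the event and censoring frailties (Appendix E.1).

### 4.3 Unrestricted treatment effects

**Theorem 3.** *For the class $\mathcal P$ defined by (M1)–(M3) and (B1)–(B3), for every $\eta>0$ and all sufficiently large $n$,*
$$c\,n^{-\kappa/2}\le\mathcal R_n(\mathcal P)\le\sup_{\mathcal P}\mathrm E|\widehat\Psi_{\mathcal P}(\tau)-\Psi(\tau)|\le C\,n^{-\kappa/2+\eta}.$$
*The upper bound also holds for $\hat B$. The lower bound holds even if $\gamma$ and $B$ are known and censoring is independent given $(A,W)$.*

Proof: See Appendix D for the upper bound and Appendix E.2 for the lower bound.

**Remark 2.** The exponent tends to $1$ as $M\to0$ and to $0$ as $M\to\infty$. Hence no uniform polynomial rate is possible without a bound on the hidden confounding. If the measured covariates move the log odds of treatment over $[-2,2]$ and $|V|\le\log2$, then $\kappa\approx0.71$ and the rate is about $n^{-0.36}$.

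## 5 Discussion

Within (M1)–(M3) and (B1)–(B3), the two consequences of an omitted covariate have different prices. Dependent censoring costs only a subpolynomial factor. Confounding costs no more than that when the hazard ratios of treatment are constant. It costs a power of $n$ when the effect of treatment is unrestricted. Unknown regression coefficients change neither exponent.

These conclusions rest on functional form. They need exact linear predictors, at least four continuous covariates, and independence of $U$ and $W$. The approach therefore complements doubly robust estimation, which tolerates a wrong functional form but not a missing confounder. Some rank condition is unavoidable: Appendix E.2 shows that identification fails when $\gamma=0$.

The estimator (4) establishes what is statistically possible, and is not a practical algorithm. It requires the constants of the class, and some constants in our bounds come from compactness arguments and may be very large. We have not determined the best constant in the exponent of Theorem 2, or whether the factor $n^\eta$ in Theorem 3 can be removed.

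## Appendix

### A Proof of Theorem 1

We first fix coordinates. Put $v_\gamma=\gamma/|\gamma|^2$. Let $v_0,v_1,v_2$ be the shortest vectors orthogonal to $\gamma$ with $\beta_j^\top v_k=1\{j=k\}$. Let $v_3,\dots,v_{d-2}$ be an orthonormal basis of the orthogonal complement of $\gamma,\beta_0,\beta_1,\beta_2$. Every $w$ can be written as
$$w=zv_\gamma+\sum_{k=0}^{d-2}s_kv_k,\qquad\text{and then}\qquad\gamma^\top w=z,\quad Bw=zBv_\gamma+s^\circ,\tag{6}$$
where $s^\circ=(s_0,s_1,s_2)$.

If $|\arg y_k|\le\pi/3$ for all $k$, then $|K_j(y)|\le2K_j(\operatorname{Re}y)\le2$. Also $|p_a(z)|\le1$ for $|\operatorname{Im}z|\le\pi/2$. Hence $m$ is analytic on a complex neighbourhood of $\mathbb R^d$. Two specifications with the same observed law have $m=m^*$ on the support of $W$, and therefore on $\mathbb R^d$.

The derivatives $\dot g$ and $\dot g^*$ are positive. Comparing the gradients of the propensity at $w=0$ gives $\gamma^*=\sigma\gamma$ with $\sigma>0$.

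Fix $z$ and $s_3,\dots,s_{d-2}$, and let $s_0,s_1,s_2\to-\infty$ in any manner. Put $y=e^{Bw}$ and $y^*=e^{B^*w}$. Then $y\to0$, and dominated convergence gives $\Phi_{j1}(y,z)/y_j\to g_{j1}(z)\in(0,\infty)$. It follows that
$$\sum_j\Phi^*_{j1}(y^*,\sigma z)=\mathrm E\big[p_1(\sigma z+V^*)\{1-e^{-y^*\cdot\Lambda^*(\tau\mid1,U^*)}\}\big]\tag{7}$$
tends to $0$. Each $\Lambda_k^*(\tau\mid1,U^*)$ is positive with positive probability, so $y^*\to0$. Therefore
$$y_j/y_j^*\longrightarrow g^*_{j1}(\sigma z)/g_{j1}(z).$$
The logarithm of the left side is affine in $s$. Its limit is finite and depends neither on the manner of approach nor on $s_3,\dots,s_{d-2}$. So it is constant in $s$. This gives $\beta_j-\beta_j^*=b_j\gamma$ for some real $b_j$, and
$$e^{b_jz}g_{j1}(z)=g^*_{j1}(\sigma z),\qquad z\in\mathbb R.$$
Both $g_{j1}$ and $g_{j1}^*$ have finite positive limits at $+\infty$, so $b_j=0$.

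Thus $B=B^*$, and $\Phi_{1a}(y,z)=\Phi^*_{1a}(y,\sigma z)$ for all $y\in(0,\infty)^3$ and all real $z$. Let $y_0\to0$. Then let $z\to+\infty$ for $a=1$, and $z\to-\infty$ for $a=0$. We obtain $Q_a=Q_a^*$, and (2) completes the proof. ∎

### B Aligning two specifications

We use two classical inequalities.

*Two-constants theorem* (Ransford, 1995, Section 4.3). For $0<r\le t$ there is $\omega\in(0,1)$ such that every entire function $f$ of one variable satisfies
$$\sup_{|s|\le t}|f|\le\Big(\sup_{[-r,r]}|f|\Big)^{\omega}\Big(\sup_{|s|\le2t}|f|\Big)^{1-\omega}.\tag{8}$$

*Turán's lemma* (Nazarov, 1994). If $f(t)=\sum_{k=1}^Na_ke^{\lambda_kt}$ with complex $a_k,\lambda_k$, and $J'\subset J$ are real intervals, then
$$\sup_J|f|\le e^{|J|\max_k|\operatorname{Re}\lambda_k|}\,(C|J|/|J'|)^{N-1}\sup_{J'}|f|,\tag{9}$$
where $C$ is absolute. By letting exponents coalesce, (9) also holds for polynomial coefficients, with $N$ counting multiplicities.

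Write $\mathbb D(t)=\{s\in\mathbb C^{d-1}:\max_k|s_k|\le t\}$.

**Lemma 1.** *Let $\varepsilon$ be small and $L=\log(1/\varepsilon)$. The constants below depend only on the dimension, radii, degrees and bounds in each statement.*

*(a) Let $f$ be analytic and bounded on a fixed complex neighbourhood of the closed unit ball, with $L^2$ norm at most $\varepsilon$ on that ball. Then $|f|+|\nabla f|\le C\varepsilon L^C$ on any concentric smaller ball.*

*(b) Let $f$ be entire, bounded on $\mathbb D(2t)$, and at most $\varepsilon$ in modulus on $[-r,r]^{d-1}$, where $r\le t$. Then $|f|\le C\varepsilon^\alpha$ on $\mathbb D(t)$ for some constant $\alpha>0$.*

*(c) Let $P(s)=\sum_{k\in\{0,\dots,N\}^3}P_k(s)e^{k\cdot s^\circ}$, where $N\ge1$ and the $P_k$ are polynomials of degree at most $q$. Then $\sup_{\mathbb D(t)}|P|\le C^N\sup_{[-r,r]^{d-1}}|P|$ for $r\le t$.*

*Proof.* (a) On a small cube of fixed size about any point of the smaller ball, the Taylor polynomial of degree $k$ approximates $f$ and $\nabla f$ within $C2^{-k}$. By Legendre expansion, a polynomial of degree $k$ and its gradient are bounded on the cube by $Ck^C$ times its $L^2$ norm. Take $k=\lceil L/\log2\rceil$.

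(b) Apply (8) to one variable at a time.

(c) As a function of one variable, $P$ has at most $(q+1)(N+1)$ exponents counted with multiplicity, each of modulus at most $N$. Applying (9) on every line through the origin gives $\sup_{|s|\le2t}|P|\le C^N\sup_{|s|\le t}|P|$. Inserting this in (8) and rearranging gives $\sup_{|s|\le t}|P|\le C^{N(1-\omega)/\omega}\sup_{[-r,r]}|P|$. Repeat for each variable. ∎

Under (B3), $\Phi_{ja}(y,z)$ is entire in $y$ and analytic on $|\operatorname{Im}z|<\pi$. It is bounded on compact subsets of this domain, uniformly over $\mathcal P$, and so are its derivatives. We use the resulting Lipschitz bounds without further comment.

**Lemma 2.** *Fix $\ell'\in(0,\ell)$. Under the hypothesis of Proposition 1 there are $\sigma\in[1/C,C]$, $b\in[-C,C]^3$ and $\delta=\varepsilon\exp(CL/\log L)$ with the following properties. For all $j,a$, all real $|z|\le\ell'$ and all complex $y$ with $\max_k|y_k|\le D^2e^{D^2}$,*
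$$|B-B^*-b\gamma^\top|\le\delta,\qquad|g(z)-g^*(\sigma z)|\le\delta,\tag{10}$$
$$|\Phi_{ja}(ye^{bz},z)-\Phi^*_{ja}(y,\sigma z)|\le\delta,\tag{11}$$
$$|e^{b_jz}g_{ja}(z)-g^*_{ja}(\sigma z)|\le\delta.\tag{12}$$

*Proof. Step 1: the treatment index.* By Lemma 1(a), $m-m^*$ and its gradient are at most $\delta_0=C\varepsilon L^C$ on the ball of radius $(1+\ell'/\ell)/2$. The gradient of the propensity at $0$ is $\dot g(0)\gamma$, and $\dot g(0)\in[1/C,1/4]$. Hence $|\gamma^*-\sigma\gamma|\le C\delta_0$ with $\sigma=\dot g(0)/\dot g^*(0)$. Taking $w=zv_\gamma$ gives the second bound in (10).

Use the coordinates (6) of the first specification. By (B2), $|v_k|\le D$ and $|s|\le C|w|$. Put $b=(B-B^*)v_\gamma$, and let $\Gamma$ be the matrix with columns $(B^*-B)v_k$. Then
$$(B-B^*-b\gamma^\top)w=-\Gamma s.\tag{13}$$
For each $j,a$ define the entire function
$$H_z(s)=\Phi_{ja}(e^{zBv_\gamma+s^\circ},z)-\Phi^*_{ja}(e^{zB^*v_\gamma+s^\circ+\Gamma s},\sigma z).$$
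Since $|zv_\gamma|\le\ell'/\ell$, there is a constant $r>0$ such that $|H_z|\le C\delta_0$ on $[-r,r]^{d-1}$ for all $|z|\le\ell'$.

*Step 2: comparing periods.* We claim that there are constants $t_0,\nu_0>0$ such that
$$|H_0|\le\nu\le\nu_0\text{ on }\mathbb D(t_0)\text{ for }a=1\text{ and all }j\quad\Longrightarrow\quad|\Gamma|\le C\nu.\tag{14}$$

Write $\Phi_{j1}(y,0)=y_jG_j(y)$. We have $G_j(0)=g_{j1}(0)\ge1/C$. So on a fixed small polydisc about $0$, $\operatorname{Re}G_j\ge1/C$ and $\log G_j$ is Lipschitz with a uniform constant. The same holds for $G_j^*$.

Let $\rho>0$ be a small constant, chosen below. Start at $s=(\log\rho,\log\rho,\log\rho,0,\dots,0)$. The first arguments of $\Phi$ and $\Phi^*$ in $H_0$ are then $y=(\rho,\rho,\rho)$ and some $y^*\in(0,\infty)^3$. By concavity and (B3), the sum (7) at $z=0$ is at least $C^{-1}(1-e^{-Dy_k^*})$ for each $k$. It is also at most $C\rho+3\nu$. For $\nu\le\rho$ and $\rho$ small, it follows that $\max_ky_k^*\le C\rho$.

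Now add $it$ to the coordinate $s_k$, for $0\le t\le2\pi$. The two arguments become
$$y_j(t)=\rho\,e^{it1\{j=k\}},\qquad y_j^*(t)=y_j^*\,e^{it1\{j=k\}}e^{it\Gamma_{jk}}.$$
Their moduli do not change, and $y(2\pi)=y(0)$. Since $|\Phi_{j1}(y(t),0)|\ge\rho/C$, the ratio $\Phi^*_{j1}(y^*(t),0)/\Phi_{j1}(y(t),0)$ stays within $C\nu/\rho$ of $1$. If this bound is at most $1/2$, a continuous logarithm of the ratio changes by at most $C\nu/\rho$ along the path. That change equals
$$2\pi i\,\Gamma_{jk}+\log G_j^*(y^*(2\pi))-\log G_j^*(y^*(0)).$$
Moreover $|y^*(2\pi)-y^*(0)|\le C\rho\max_j|\Gamma_{jk}|$. Hence
$$\max_j|\Gamma_{jk}|\le C\nu/\rho+C\rho\max_j|\Gamma_{jk}|.$$
The constants do not depend on $\rho$. Choose $\rho$ so that $C\rho\le1/2$, then choose $\nu_0$, and put $t_0=|\log\rho|+2\pi$. This proves (14).

*Step 3: improving the bound.* Fix a large constant $t_1\ge t_0$. Lemma 1(b) and (14) give $|\Gamma|\le C\varepsilon^{\alpha/2}$.

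Expanding the exponential in $K_j$ shows that, on any fixed polydisc, the Taylor polynomial of degree $N$ of $\Phi_{ja}(\cdot,z)$ has error at most $C^N/N!$. The sum of the moduli of its terms is at most $C$. Take $N=\lceil2L/\log L\rceil$, so that the error is at most $\varepsilon$.

Truncate both $\Phi$ and $\Phi^*$ in $H_z$ in this way. In the truncated $\Phi^*$, replace each factor $e^{k\cdot\Gamma s}$ by its Taylor polynomial in $k\cdot\Gamma s$ of a fixed degree $q$, where $(q+1)\alpha\ge4$. On $\mathbb D(t_1)$ this costs at most $C(N\varepsilon^{\alpha/2})^{q+1}\le\varepsilon$.

Thus $H_z$ is within $C\varepsilon$, on $\mathbb D(t_1)$, of a function $P$ as in Lemma 1(c). Consequently $|H_z|\le C^N\delta_0$ on $\mathbb D(t_1)$. A second use of (14) gives $|\Gamma|\le C^N\delta_0$. Here $C^N\delta_0$ has the form claimed for $\delta$, and (13) gives the first bound in (10).

We may now delete $\Gamma s$ from $H_z$ at the cost of a constant factor. For $t_1$ large enough, $y=e^{zB^*v_\gamma+s^\circ}$ covers the torus $|y_0|=|y_1|=|y_2|=D^2e^{D^2}$. The maximum principle gives (11). Finally, the coefficient of $y_j$ in $\Phi_{ja}(y,z)$ is $g_{ja}(z)$, so Cauchy's estimate gives (12). ∎

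### C Proof of Proposition 1

Let $\mathcal H$ be the set of functions $h(z)=\int p_1(z+v)\,\mu(dv)$, where $\mu$ is a positive measure on $[-M,M]$ with mass in $[D^{-1},D]$. It contains $g$ and $g_{j1}$. Its members are analytic, bounded and strictly increasing on $\mathbb R$. By weak compactness of the measures, $\mathcal H$ is compact under locally uniform convergence.

#### C.1 Constant hazard ratios

Take $\ell'=\ell/2$. Put $\mu_j=\mathrm E\Lambda_j(\tau\mid0,U)$ and $h=e^{-\theta_j}g_{j1}\in\mathcal H$. By (3), $g_{j0}+e^{-\theta_j}g_{j1}=\mu_j$ identically, and likewise for the second specification. Combining (12) for the two arms gives
$$\mu_j^*=e^{b_jz}\{\mu_j+t\,h(z)\}+O(\delta),\qquad t=e^{\theta_j-\theta_j^*}-1.$$
Multiply by $e^{-b_jz}$ and subtract the value at $z=0$. With $k_u(z)=(e^{-uz}-1)/u$ and $k_0(z)=-z$, we get
$$\sup_{|z|\le\ell'}\big|t\{h(z)-h(0)\}-\mu_j^*b_j\,k_{b_j}(z)\big|\le C\delta.\tag{15}$$

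For any $h\in\mathcal H$ and real $u$, the functions $h-h(0)$ and $k_u$ are linearly independent on $[-\ell',\ell']$. Indeed, a linear relation would extend to $\mathbb R$ by analyticity. There the first function is bounded and not identically zero, while the second is unbounded.

By compactness of $\mathcal H\times[-C,C]$, the left side of (15) is therefore at least $c(|t|+\mu_j^*|b_j|)$. Hence $|b|+|\theta-\theta^*|\le C\delta$, and (10) gives $|B-B^*|\le C\delta$.

For $y_0=0$, condition (3) also gives
$$Q_0(y)=\Phi_{10}(y,0)+\Phi_{11}(ye^{-\theta},0),\qquad Q_1(y)=\Phi_{10}(ye^{\theta},0)+\Phi_{11}(y,0).$$
Now (11) at $z=0$ yields $\|F-F^*\|\le C\delta$. This proves part (a).

#### C.2 Unrestricted treatment effects

*Consistency of $\sigma$ and $b$.* We first show that $\sigma\to1$ and $b\to0$ uniformly as $\varepsilon\to0$. Along any sequence, pass to a subsequence on which $\sigma$, $b$ and the functions in $\mathcal H$ converge. By (10), (12) and analyticity, the limits satisfy
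$$g(z)=g^*(\sigma z),\qquad e^{b_jz}g_{j1}(z)=g_{j1}^*(\sigma z),\qquad z\in\mathbb R.$$
As $z\to-\infty$, both $g(z)$ and $g^*(z)$ are of order $e^z$, so $\sigma=1$. Letting $z\to+\infty$ gives $b=0$.

*A conformal map.* Put $x=e^z$, $J=[e^{-\ell'},e^{\ell'}]$ and $\Sigma=[-e^M,-e^{-M}]$. Let $\zeta$ map the Riemann sphere minus $J\cup\Sigma$ conformally onto an annulus $1<|\zeta|<R$, with $\Sigma$ corresponding to the inner circle. By reflection symmetry we may take $\zeta(\bar x)=\overline{\zeta(x)}$. The real gap through $\infty$ is then mapped onto $(1,R)$, and the real gap through $0$ onto $(-R,-1)$.

The substitution $\xi=(x-1)/(x+1)$ sends $J$ to $[-\tanh(\ell'/2),\tanh(\ell'/2)]$. It sends $\Sigma$ to the real points with $|\xi|\ge\coth(M/2)$, and $x=\infty$ to $\xi=1$. By the Schwarz–Christoffel formula, $\log\zeta$ is an affine function of the elliptic integral in (5), with $\ell'$ in place of $\ell$. Together with the symmetry $x\mapsto1/x$, this gives
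$$\zeta(\infty)=R^{\kappa'},\qquad\zeta(0)=-R^{\kappa'},\qquad\kappa'=\kappa(\ell',M).$$

Fix $0<\eta<\min(\kappa'/6,1-\kappa')$ and write $\mathbb A_u=\{R^u\le|\zeta|\le R\}$. We regard all functions of $z$ as functions of $\zeta$. "Analytic on $\mathbb A_u$" means analytic inside and continuous up to the boundary. Three facts will be used.

1. On the outer circle, $z$ is real and $|z|\le\ell'$.
2. As a function of $x$, $p_a(z+v)$ is rational with its pole in $\Sigma$. It is thus analytic and bounded on $\mathbb A_\eta$, uniformly in $|v|\le M$. So is its derivative in $z$.
3. The principal logarithm $z=\log x$ is analytic off the two cuts $(1,R^{\kappa'}]$ and $[-R^{\kappa'},-1)$, and it jumps by $\pm2\pi i$ across them. On $\mathbb A_{\kappa'+\eta}$ it takes values in a compact subset of $|\operatorname{Im}z|<\pi$.

**Lemma 3.** *Let $h$ be a member of $\mathcal H$ or the derivative of one. Let $f$ be analytic on $\mathbb A_\eta$ with $|f|\le C$. Let $t$ be real, and let $E$ be analytic on $\mathbb A_{\kappa'+\eta}$ with $|E|\le Ct^2+\nu$. Suppose that $|f+tzh+E|\le\delta$ on the outer circle. If $|t|$ and $\delta$ are sufficiently small, then*
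$$|t|\le C(\delta^{\kappa'-2\eta}+\nu\,\delta^{-2\eta}).$$

*Proof.* Let $I_N(\phi)=\oint_{|\zeta|=R}\phi\,\zeta^{N-1}d\zeta$ and $X=R^N$. Move the contour to radius $R^\eta$ for $f$, and to radius $R^{\kappa'+\eta}$ for $E$. This gives
$$|t|\,|I_N(zh)|\le C\{\delta X+X^\eta+(t^2+\nu)X^{\kappa'+\eta}\}.\tag{16}$$

For $zh$, move the contour to radius $R^\eta$ and around the two cuts. The singularities at the tips are logarithmic, so small circles around them contribute nothing in the limit. With signs that do not depend on $N$,
$$I_N(zh)=2\pi i\Big\{\pm\int_{R^\eta}^{R^{\kappa'}}h|_{\zeta=u}\,u^{N-1}du\ \pm\ (-1)^N\int_{R^\eta}^{R^{\kappa'}}h|_{\zeta=-u}\,u^{N-1}du\Big\}+O(X^\eta).$$

The function $h$ is real and has constant sign on each cut. Indeed, $p_1(z+v)=xe^v/(1+xe^v)$ exceeds $1$ for $x<-e^M$ and is negative for $-e^{-M}<x<0$. Its derivative $xe^v/(1+xe^v)^2$ is negative on both sets. These formulas also show that $|h|\ge c$ for $\zeta\in[R^{\kappa'-\eta},R^{\kappa'-\eta/2}]$.

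For $N$ of one parity the two terms in braces have the same sign. For all large $N$ of that parity, therefore, $|I_N(zh)|\ge cX^{\kappa'-\eta}$. These values of $X$ form a geometric progression, so (16) implies, for all real $X\ge X_0$,
$$|t|\le C\{\delta X^{1-\kappa'+\eta}+X^{-\kappa'+2\eta}+(t^2+\nu)X^{2\eta}\}.$$

We may assume $t\ne0$. Take $X=\min\{1/\delta,(c_1/|t|)^{1/(2\eta)}\}$, with $c_1$ so small that the term containing $t^2$ is at most $|t|/4$. Since $\delta X\le1$ and $(\kappa'-2\eta)/(2\eta)\ge2$, the first two terms are at most $C\delta^{\kappa'-2\eta}+Ct^2$. For small $|t|$ we have $Ct^2\le|t|/4$. The term containing $\nu$ is at most $C\nu\delta^{-2\eta}$. The claim follows. ∎

*Rates for $\sigma$ and $b$.* On $\mathbb A_{\kappa'+\eta}$, Taylor's formula gives
$$g(z)-g^*(\sigma z)=(g-g^*)(z)+(1-\sigma)z\,\dot g^*(z)+O\{(1-\sigma)^2\},$$
$$e^{b_jz}g_{j1}(z)-g_{j1}^*(\sigma z)=(g_{j1}-g_{j1}^*)(z)+b_jz\,g_{j1}(z)+O(b_j^2+|1-\sigma|).$$
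By (10) and (12), both left sides are at most $\delta$ in modulus on the outer circle. Applying Lemma 3 to the first identity and then to the second gives
$$|1-\sigma|\le C\delta^{\kappa'-2\eta},\qquad|b|\le C\delta^{\kappa'-4\eta}.\tag{17}$$

*Continuation to $x=0$ and $x=\infty$.* Fix $y=(0,y_1,y_2)$ with $0\le y_1,y_2\le e^{D^2}$. The function $f=\Phi_{1a}(y,z)-\Phi_{1a}^*(y,z)$ is analytic and bounded on $\mathbb A_\eta$. Its value is $Q_a(y)-Q_a^*(y)$ at $\zeta_a$, where $\zeta_1=R^{\kappa'}$ and $\zeta_0=-R^{\kappa'}$. Put
$$E=\Phi_{1a}(ye^{bz},z)-\Phi_{1a}^*(y,\sigma z)-f.$$
By (17), $|E|\le C\delta^{\kappa'-4\eta}$ on $\mathbb A_{\kappa'+\eta}$. By (11), $|f+E|\le\delta$ on the outer circle. Cauchy's formula reads
$$2\pi i\,f(\zeta_a)\,\zeta_a^N=\Big(\oint_{|\zeta|=R}-\oint_{|\zeta|=R^\eta}\Big)\frac{f\,\zeta^N}{\zeta-\zeta_a}\,d\zeta.$$
On the outer circle write $f=(f+E)-E$, and move the integral of $E$ to radius $R^{\kappa'+\eta}$. Choosing $X=R^N$ of order $1/\delta$, we obtain
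$$|Q_a(y)-Q_a^*(y)|\le CX^{-\kappa'}\{\delta X+X^\eta+\delta^{\kappa'-4\eta}X^{\kappa'+\eta}\}\le C\delta^{\kappa'-5\eta}.$$

With (10) and (17), this gives $|B-B^*|+\|F-F^*\|\le C\delta^{\kappa'-5\eta}$. Finally, $\delta=\varepsilon^{1-o(1)}$, $\eta$ is arbitrarily small, and $\kappa'\to\kappa$ as $\ell'\uparrow\ell$. This proves part (b). ∎

### D Upper bounds in Theorems 2 and 3

The functions $m$ are analytic and uniformly bounded on a fixed complex neighbourhood of $\{|w|\le D\}$. Cover this ball by a fixed number of small cubes. On each cube, approximate $m$ by its Taylor polynomial of degree $O(\log n)$, and round the coefficients to precision $n^{-C}$. This shows that the net in Section 3.2 has logarithmic size at most $C(\log n)^{d+1}$.

Let $m$ be the true regression and $m^*$ a member of the net. The variable
$$Z=|X_1-m^*(W_1)|^2-|X_1-m(W_1)|^2$$
is bounded, has mean $\|m^*-m\|^2_{L^2(\mathrm P_W)}$, and has variance at most $C\,\mathrm EZ$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, every member of the net has its sample mean of $Z$ within $\mathrm EZ/2+C(\log n)^{d+1}/n$ of $\mathrm EZ$.

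Compare the least squares choice with the member of the net closest to $m$, and use (B1). On the same event,
$$\|\hat m-m\|_{L^2(\text{unit ball})}\le\varepsilon_n=Cn^{-1/2}(\log n)^{(d+1)/2}.$$
Furthermore,
$$|\widehat\Psi_{\mathcal Q}(\tau)-\Psi(\tau)|\le2\|\hat F-F\|+\Big|\frac1n\sum_i\{F(1,W_i)-F(0,W_i)\}-\Psi(\tau)\Big|.$$
The last term has mean at most $n^{-1/2}$. Proposition 1 with $\varepsilon=\varepsilon_n$ bounds the first term and the errors in the coefficients. All errors are bounded, so the exceptional event contributes $O(1/n)$. ∎

### E Lower bounds in Theorems 2 and 3

Rescale time so that $\tau=1$. Let $W$ be uniform on the unit ball. Let $\beta_0,\beta_1,\beta_2$ be the first three unit vectors, and let $\gamma$ be $\ell$ times the fourth.

In both constructions the baseline hazard rates are constant on $[0,1]$, with values in $[1/2,3]$, and equal to $1$ afterwards. Follow-up beyond time $1$ then carries no information about the law of $U$. Given $W$, the data truncated at time $1$ have a density bounded above and below, with respect to Lebesgue measure in time plus an atom at $1$.

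Suppose that two such specifications have densities that differ by at most $Cn^{-1/2}$. The Kullback–Leibler divergence between the laws of the samples is then bounded. By Le Cam's two-point method (Tsybakov, 2009, Theorem 2.2), the minimax risk is at least $c$ times the difference between the two values of $\Psi(\tau)$.

#### E.1 Theorem 2

Take $V=0$ and $\theta=(0,\log2,0)$. Let $\xi_1,\dots,\xi_N$ be uniform random signs, conditioned on $\prod_i\xi_i=+1$ or on $\prod_i\xi_i=-1$. Denote the two expectations by $\mathrm E_+$ and $\mathrm E_-$. Put $S=\sum_i\xi_i$ and $h=1/(2N)$. In arm $0$, let the baseline rates for $j=0,1,2$ be
$$1+hS/8,\qquad1-hS,\qquad1.$$
Both specifications belong to $\mathcal P_0$, and
$$(\mathrm E_+-\mathrm E_-)e^{\lambda S}=2\sinh^N\lambda,\qquad(\mathrm E_+-\mathrm E_-)Se^{\lambda S}=2N\sinh^{N-1}\lambda\,\cosh\lambda.\tag{18}$$

Write $y_0=e^{w_1}$, $y_1=2^ae^{w_2}$ and $y_2=e^{w_3}$. Then
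$$0\le y_1-y_0/8\le y^\circ:=2e-1/(8e).$$
Given $S$, the density of the truncated data at time $t$ has the form $(k_1+k_2hS)e^{\lambda S}$. Here $k_1,k_2$ are bounded and do not depend on $S$, and $\lambda=ht(y_1-y_0/8)\in[0,hy^\circ]$. Since $(\sinh\lambda/\lambda)^N\le C$ for $0<\lambda\le C/N$, (18) shows that the two densities differ by at most $C\epsilon_N$, where
$$\epsilon_N=N(hy^\circ)^N.$$

Without censoring, the risk given $S$ is
$$1-e^{-(1-hS)y_1-y_2}-\int_0^1y_2\,e^{-t\{(1-hS)y_1+y_2\}}dt.$$
By (18), $F_-(a,w)-F_+(a,w)$ lies between $c(hy_1)^N$ and $C(hy_1)^N$. Fix $y^{\circ\circ}\in(y^\circ,2e)$. The event $2e^{W_2}\ge y^{\circ\circ}$ has positive probability, so for large $N$,
$$\Psi_-(\tau)-\Psi_+(\tau)\ge(c2^N-C)\,\mathrm E(he^{W_2})^N\ge c(hy^{\circ\circ})^N=c\,\epsilon_NN^{-1}(y^{\circ\circ}/y^\circ)^N.$$

Let $N$ be the smallest integer with $\epsilon_N\le n^{-1/2}$. Then $N\sim\log n/(2\log\log n)$, and $\epsilon_N\ge c\,\epsilon_{N-1}/N\ge cn^{-1/2}/N$. The separation is therefore at least $cn^{-1/2}N^{-2}(y^{\circ\circ}/y^\circ)^N$, which gives the lower bound. ∎

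#### E.2 Theorem 3

Let $U=(V,Z)$, where $V$ is uniform on $[-M,M]$ and $Z\in\{1,2\}$ has
$$\mathrm P_\pm(Z=2\mid V)=\tfrac12\pm s(V),\qquad|s|\le\tfrac12.$$
On $[0,1]$, let the baseline rate of the event of interest in arm $1$ be $Z$, and let all other baseline rates be $1$. Both specifications belong to $\mathcal P$. Censoring is independent given $(A,W)$.

The two densities agree in arm $0$. In arm $1$ they differ by a bounded multiple of $\mathrm E[s(V)p_1(\gamma^\top w+V)]$. The absolute risk is strictly increasing in $Z$, so
$$|\Psi_+(\tau)-\Psi_-(\tau)|\ge c\,|\mathrm E\,s(V)|.$$
If $\gamma$ were $0$, any $s$ with $\mathrm E[s(V)p_1(V)]=0\ne\mathrm E\,s(V)$ would thus destroy identification, as stated in Section 5.

To choose $s$, take the map $\zeta$ of Appendix C.2 with $\ell'=\ell$, and put $\chi=R/\zeta$. On the two sides of $J$ the values of $\chi$ are conjugate and of modulus $1$, hence reciprocal. So $\chi^N+\chi^{-N}$ is continuous across $J$, and is analytic on the sphere minus $\Sigma$.

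Let $\varphi$ map the sphere minus $\Sigma$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi$ real on the real axis outside $\Sigma$. Put
$$f=R^{-N}(\chi^N+\chi^{-N})\,\varphi.$$
Since $1\le|\chi|\le R$ and $\chi(\infty)=R^{1-\kappa}$,
$$|f|\le2,\qquad f(0)=0,\qquad\sup_J|f|\le2R^{-N},\qquad|f(\infty)|\ge cR^{-\kappa N}.$$

Cauchy's formula gives
$$f(x)=f(\infty)+\frac1\pi\int_\Sigma\frac{\operatorname{Im}f(t+i0)}{t-x}\,dt.$$
Subtract the value at $x=0$ and substitute $t=-e^{-v}$. The result is
$$f(e^z)=\frac1\pi\int_{-M}^M\operatorname{Im}f(-e^{-v}+i0)\,p_1(z+v)\,dv.$$

Take $s(v)=\operatorname{Im}f(-e^{-v}+i0)/4$. Then $|\mathrm E[s(V)p_1(z+V)]|\le CR^{-N}$ for $|z|\le\ell$. Letting $z\to\infty$ gives $|\mathrm E\,s(V)|\ge cR^{-\kappa N}$. With the smallest $N$ such that $R^{-N}\le n^{-1/2}$, the densities differ by at most $Cn^{-1/2}$ and the targets by at least $cn^{-\kappa/2}$. ∎
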